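\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Upgrades That Replace the Planner\\ in Loss Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When packets collide on a bufferless link, their owner may relay them over a
lossy sidelink to another server. Users who make this choice selfishly can
deliver less traffic than a planner would. We ask how much the hardware must
be improved so that every pure Nash equilibrium of the new network delivers
at least the optimum of the old one. For the load balancing game of Liu, Wang
and Zheng, we characterize the upgrades that achieve this in all instances,
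among those that multiply the service rate by $K$ and reduce the sidelink
loss without eliminating it. In particular, multiplying the loss probability
by $\theta\in(0,1]$ works if and only if $K\ge2$ and
$\theta\le(1+\sqrt{1-1/K})/2$. Thus no speed-up of the servers suffices alone,
whereas doubling their speed and removing $15\%$ of the sidelink losses
always does. We then allow arbitrary service rates and sidelink losses. For
infinitesimal users, the same condition on the sidelinks is exact for every
$K\ge1$. For unsplittable users of arbitrary rates, the least possible
speed-up is $(3+\sqrt5)/2$. For infinitesimal users and links with $C$
channels, taking the $(C+1)$-th root of each sidelink success probability
suffices without any speed-up, and this exponent is the best possible.
\end{abstract}

\section{Introduction}
Loss models go back to Erlang \cite{erlang}, and they remain the standard
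description of systems that discard the work they cannot serve at once
\cite{kelly}. One example is a group of bufferless servers that forward
packets to a common hub. If the demand is uneven, part of it can be moved
between the servers, at the risk of losing packets on the way.

Liu, Wang and Zheng \cite{lwz} model this situation as a game. Each user sends
its whole flow either on the direct path (DP) from its own source, or on an
indirect path (IP) that first crosses a lossy sidelink to another source.
They compute the routing that a planner would choose, characterize the Nash
equilibria (NEs), and compare the two through the price of anarchy.

That comparison keeps the network fixed. An operator who cannot control the
users has another option, which is to buy better equipment. For delays, the
value of this option is well understood: Roughgarden and Tardos \cite{rt}
show that doubling the capacity of every M/M/1 link lets infinitesimal selfish
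users do at least as well as the original optimum. The game of \cite{lwz} is
different in two respects. Its costs are not additive and its flows are not
conserved, so that theorem does not apply. It also has two kinds of equipment,
servers and sidelinks, which can be improved separately.

In this paper, we ask \emph{which improvements of the servers and the
sidelinks make the planner unnecessary}. The improvement must be chosen
without knowing the demand, and it must work at whichever equilibrium the
users reach.

\subsection{Our Contributions}
An upgrade multiplies all service rates by $K\ge1$, and raises the success
probability $r\in(0,1)$ of a sidelink to $\rho(r)<1$. Our answer involves the
function
\begin{equation}\label{eq:g}
g_K(x)=x\left(\frac{\kappa+\sqrt x}{1+\kappa\sqrt x}\right)^{2},
\qquad \kappa=\sqrt{1-\frac1K}.
\end{equation}

First, we settle the question for the model of \cite{lwz}. An upgrade replaces
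the planner in all instances, at all pure NEs, if and only if
\[
K\ge2\quad\text{and}\quad g_K(\rho(r))\ge r\ \text{ for all } r\in(0,1)
\]
(Theorem~\ref{thm:main}). The first condition compensates for users who relay
too much, and the second for users who relay too little. Neither kind of
equipment can be left as it is, however much the other is improved.

Second, we treat networks with arbitrary service rates and sidelink losses.
For infinitesimal users, the second condition alone is necessary and
sufficient (Theorem~\ref{thm:small}). For unsplittable users of arbitrary
rates, the least possible speed-up is $(3+\sqrt5)/2$, and it is achieved with
$\rho(r)=\sqrt r$ (Theorem~\ref{thm:large}).

Third, for infinitesimal users and direct links with $C$ channels, the upgrade
with $K=1$ and $\rho(r)=r^\alpha$ works if and only if $\alpha\le1/(C+1)$
(Theorem~\ref{thm:erlang}).

Section~\ref{sec:model} defines the game and the upgrades.
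Section~\ref{sec:central} bounds what the planner can deliver, and
Section~\ref{sec:decentral} proves the characterization. Heterogeneous
networks are the subject of Section~\ref{sec:general}.
Section~\ref{sec:num} evaluates the thresholds, and Section~\ref{sec:con}
lists the remaining questions.

\subsection{Other related works}
\emph{Routing games with losses.}
Altman, Kuri and El-Azouzi \cite{ake} and Toure, Paturel and Altman \cite{tpa}
study load balancing over lossy links, and find paradoxes in which added
capacity harms the users. An upgrade therefore need not help at all. Anily and
Haviv \cite{ah} bound the price of anarchy of parallel loss servers fed by one
stream. The payoffs are also close to those of proportional allocation games
\cite{bgm,ssz}. We know of no earlier result for these loss games that
compares the equilibria of an improved network with the optimum of the
original one.

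\emph{Resource augmentation.}
This form of comparison is due, in routing, to \cite{rt}; see \cite{css} for
refinements and \cite{rough} for a survey. Our upper bounds assign prices to
users and check one inequality per link, as in the primal--dual analysis of
congestion games \cite{bilo}. The constant $(3+\sqrt5)/2$ is the price of
anarchy of weighted congestion games with linear delays \cite{aae,cfkkm}, and
our lower bound for it transfers that phenomenon to light traffic. The new
part of Theorem~\ref{thm:large} is that the same constant suffices at all
loads and with lossy sidelinks.

\section{Model and Preliminaries}\label{sec:model}
A \emph{basic instance} $\Gamma$ is an instance of the game of \cite{lwz}. It
has sources $[m]=\{1,\dots,m\}$, and source $i$ has $n_i\ge0$ users. Every user
emits a Poisson flow of rate $\phi$. Each source $j$ is joined to the
destination by a bufferless direct link, called link $j$, of service rate
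$\mu$. Any two sources are joined by a sidelink, which loses each packet
independently with probability $q\in(0,1)$. We write $r=1-q$.

\smallskip\textbf{Strategies and losses.}
A user of source $i$ selects one link $j$. This is its DP if $j=i$, and an IP
otherwise. Let $u_j$ and $v_j$ count the users on link $j$ who take a DP and
an IP, respectively, and let $y_j=u_j+v_j$. Link $j$ receives the load
$T_j=(u_j+rv_j)\phi$, and delivers each arriving packet with probability
$p_j=\mu/(\mu+T_j)$. The \emph{success probability} $U_k$ of a user $k$ on
link $j$ is $p_j$ on a DP and $rp_j$ on an IP.

\smallskip\textbf{Total traffic.}
Put $f_\mu(T)=\mu T/(\mu+T)$. A strategy profile delivers the total traffic
\[
TR=\sum_{j}f_\mu(T_j)=\sum_k\phi\,U_k .
\]
Its maximum over all profiles is denoted by $\OPT(\Gamma)$.

\smallskip\textbf{Nash equilibria.}
A profile is a NE if no user can raise its success probability by changing its
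link. As in \cite{lwz}, all strategies are pure. Every basic instance has a
NE, by a product potential of the kind used for proportional sharing
\cite{bgm}. Indeed, a user that adds load $w$ to a link of load $T$ delivers
$\mu w/(\mu+T+w)$. This increases with $1+w/(\mu+T)$, the factor by which the
user multiplies $\prod_j(\mu+T_j)$. Any profile that maximizes this product is
therefore a NE.

\smallskip\textbf{Upgrades.}
An \emph{upgrade} is a pair $(K,\rho)$, where $K\ge1$ and
$\rho:[0,1]\to[0,1]$ satisfies $\rho(0)=0$, $\rho(1)=1$, and $r\le\rho(r)<1$
for $0<r<1$. In particular, a lossy sidelink cannot be made perfect. The
upgraded instance $\Gamma^+$ has the same users as $\Gamma$, service rate
$K\mu$, and sidelink success probability $s=\rho(r)$.

\begin{definition}
An upgrade \emph{replaces the planner} on a class of instances if, for every
$\Gamma$ in the class, every NE of $\Gamma^+$ has total traffic at least
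$\OPT(\Gamma)$.
\end{definition}

\section{Centralized Analysis}\label{sec:central}
We begin with upper bounds on the traffic that the planner can deliver, stated
in terms of the upgraded network. Fix $K\ge1$, write $g=g_K$, and define
\[
\gamma(x)=\left(\frac{\kappa+\sqrt x}{1+\kappa\sqrt x}\right)^2,
\qquad G(X)=\frac1{g(1/X)}
\]
for $x\in[0,1]$ and $X\ge1$. Thus $g(x)=x\gamma(x)$.

\begin{lemma}\label{lem:g}
The following hold.
\begin{itemize}
\item[(a)] $\gamma$ and $g$ are increasing, and $x^2\le g(x)\le x$.
\item[(b)] $g(xx')\ge g(x)g(x')$ for all $x,x'\in[0,1]$.
\item[(c)] If $K\ge2$, then $G'(X)\le2$ for all $X\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Since $0\le\kappa<1$, the ratio $(\kappa+w)/(1+\kappa w)$ increases with
$w\in[0,1]$ and lies between $w$ and $1$.

(b) We may assume $x,x'>0$. For $z\ge0$, let
$\omega(z)=\frac12\ln\gamma(e^{-2z})$. Then $\omega(0)=0$, and
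\begin{equation}\label{eq:omega}
\omega'(z)=-\frac{1-\kappa^2}{1+\kappa^2+2\kappa\cosh z}
\end{equation}
is nondecreasing. So $\omega$ is convex, hence superadditive. This says that
$\gamma(xx')\ge\gamma(x)\gamma(x')$.

(c) With $w=\sqrt X$, we have $G(X)=w^2(w+\kappa)^2/(1+\kappa w)^2$ and
\[
G'(X)=\frac{w+\kappa}{1+\kappa w}\cdot
\frac{\kappa w^2+2w+\kappa}{(1+\kappa w)^2}.
\]
Each factor is at most $1/\kappa$, and $\kappa^2\ge1/2$.
\end{proof}

The next lemma compares one original link with its upgraded copy. The function
$g$ is chosen to make the identity \eqref{eq:id} in its proof hold.

\begin{lemma}\label{lem:link}
Suppose that flows of rates $\phi_k$, $k\in N$, reach a link of service rate
$K\mu$ with probabilities $s_k\in[0,1]$. Let $T=\sum_k\phi_ks_k$,
$p=K\mu/(K\mu+T)$ and $U_k=s_kp$. For every $Y\ge0$,
\begin{equation}\label{eq:link}
f_\mu(Y)\le f_{K\mu}(T)+g(p)Y-\sum_{k\in N}\phi_k\,g(U_k).
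\end{equation}
If $K\ge2$, then also
\begin{equation}\label{eq:five}
f_\mu(T+Y)\le f_{K\mu}(T)+p^5Y .
\end{equation}
\end{lemma}
\begin{proof}
For $x\ge0$, the AM--GM inequality gives
\begin{align}
f_\mu(Y)-xY&=\mu(1+x)-\frac{\mu^2}{\mu+Y}-x(\mu+Y)\notag\\
&\le\mu(1-\sqrt x)^2.\label{eq:amgm}
\end{align}
From the definitions,
\[
1-\sqrt{g(p)}=\frac{1-p}{1+\kappa\sqrt p},\quad
1-\gamma(p)=\frac{1-p}{K(1+\kappa\sqrt p)^2}.
\]
Since $f_{K\mu}(T)=pT=K\mu(1-p)$, it follows that
\begin{equation}\label{eq:id}
\mu\bigl(1-\sqrt{g(p)}\bigr)^2=(1-\gamma(p))f_{K\mu}(T).
\end{equation}
Moreover, $U_k\le p$ implies $\sum_k\phi_kg(U_k)\le\gamma(p)f_{K\mu}(T)$. So
\eqref{eq:amgm} with $x=g(p)$ yields \eqref{eq:link}.

The Cauchy--Schwarz inequality gives
$(\int_p^1z^{3/2}dz)^2\le(1-p)\int_p^1z^3dz$. For $K\ge2$, we obtain
\begin{align*}
\mu(1-p^{5/2})^2&\le\tfrac{25}{16}\,\mu(1-p)(1-p^4)\\
&\le K\mu(1-p)(1-p^4)=f_{K\mu}(T)-p^5T.
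\end{align*}
Now \eqref{eq:five} follows from \eqref{eq:amgm} at the load $T+Y$ with
$x=p^5$.
\end{proof}

Users are indivisible, and we will need to exploit this. Measure all rates in
units of $\phi$, so that $\phi=1$. If the planner puts $y$ users on link $i$,
at most $n_i$ of them take a DP. The link then delivers at most
\[
h_i(y)=f_\mu\bigl(\min\{y,n_i\}+r\max\{y-n_i,0\}\bigr).
\]

\begin{lemma}\label{lem:cert}
Consider a profile of $\Gamma^+$ with user counts $y_i$ and loads $T_i$.
Suppose that some number $\lambda$ satisfies
\begin{equation}\label{eq:cert}
h_i(y)\le f_{K\mu}(T_i)+\lambda(y-y_i)
\end{equation}
for all $i\in[m]$ and all integers $y\ge0$. Then the profile has total traffic
at least $\OPT(\Gamma)$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:cert} to the user counts $y_i^*$ of an optimal profile of
$\Gamma$, and sum over $i$. The terms in $\lambda$ cancel because
$\sum_iy_i^*=\sum_iy_i$.
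\end{proof}

\section{Decentralized Analysis}\label{sec:decentral}
We now construct the price $\lambda$ from an arbitrary NE, and then show that
the assumptions of the construction are necessary.

\subsection{Structure of NEs}
Fix a basic instance with $\phi=1$ and a NE of $\Gamma^+$. The quantities
$u_i,v_i,y_i$, $T_i=u_i+sv_i$, $p_i$ and $U_k$ refer to this NE. Put
$\delta=1/(K\mu)$, and abbreviate $f=f_\mu$ and $F=f_{K\mu}$, so that
\[
f(T)=\frac{T}{1+K\delta T}\le F(T)=\frac{T}{1+\delta T}.
\]
Let $b=\min_iT_i$, and define
\[
A_i=\frac1{p_i}=1+\delta T_i,\quad A=1+\delta b,\quad B=\frac As+\delta .
\]
Source $i$ is an \emph{exporter} if $u_i<n_i$. An exporter with $v_i>0$ is a
\emph{transit source}, and a transit source is \emph{crowded} if $y_i\ge2$.
Optimal profiles have no transit sources \cite[Lemma 1]{lwz}. Equilibria may
have them, and they are the main difficulty below.

\begin{lemma}\label{lem:ne}
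Every NE has the following properties.
\begin{itemize}
\item[(i)] $U_k\ge1/B$ for every user $k$. In particular, if $v_i>0$, then
$A_i/s\le B$, that is, $T_i\le b+s$.
\item[(ii)] If $i$ is an exporter, then $y_i\ge1$ and $B\le1+\delta(y_i+2)$.
\item[(iii)] If $i$ is a transit source, then $A_i/s=1+\eta_iy_i$ for some
$\eta_i\in[\delta,2\delta]$.
\item[(iv)] If there is a crowded transit source, then $B\le A^4$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Consider a link of load $b$. A user that moves there obtains
$s/(A+\delta s)=1/B$ on an IP, and $1/(A+\delta)\ge1/B$ on a DP. A user that
is already there has at least $s/A\ge1/B$.

(ii) Some user of $i$ takes an IP through a link $j$, and
$T_j\ge\max\{b,s\}$. This user does not gain by returning, so
$A_j/s\le A_i+\delta$. Hence
\begin{equation}\label{eq:return}
\frac{\max\{A,\,1+\delta s\}}{s}\le A_i+\delta .
\end{equation}
The second entry of the maximum gives $A_i\ge1/s>1$, so $y_i\ge1$. The first
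gives $B\le A_i+2\delta\le1+\delta(y_i+2)$.

(iii) As $T_i\ge sy_i$, we have $A_i/s\ge1+\delta y_i$. If $y_i\ge2$, then (i)
and (ii) give $A_i/s\le1+\delta(y_i+2)\le1+2\delta y_i$. If $y_i=1$, then
$A_i=1+\delta s$, and \eqref{eq:return} gives
$A_i/s\le A_i+\delta\le1+2\delta$.

(iv) Let $i$ be crowded. Then $2s\le T_i\le b+s$, so $\varepsilon:=\delta b$
is at least $\delta s$. By \eqref{eq:return},
\[
\frac{1+\varepsilon}{s}\le A+\delta s+\delta
\le1+2\varepsilon+\frac\varepsilon s .
\]
Thus $1/s\le1+2\varepsilon$, and
$B=(A+\delta s)/s\le(1+2\varepsilon)^2\le A^4$.
\end{proof}

\subsection{Sufficient Conditions}
In this subsection, assume that $K\ge2$ and $r\le g(s)$. Let
\[
\lambda_0=g(1/B)=\frac1{G(B)},\qquad \lambda_1=\frac1{B(B-\delta)} .
\]
Set $\lambda=\min\{\lambda_0,\lambda_1\}$ if there is a crowded transit
source, and $\lambda=\lambda_0$ otherwise.

\begin{lemma}\label{lem:down}
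Inequality \eqref{eq:cert} holds for all integers $0\le y\le y_i$.
\end{lemma}
\begin{proof}
\textbf{Case 1.} Source $i$ is not a transit source, so $v_i=0$ or $u_i=n_i$.
Let $N$ be the set of users on link $i$. Choose $S\subseteq N$ of size $y$,
taking DP users first. Then $h_i(y)=f(\sum_{k\in S}r_k)$, where $r_k=1$ for a
DP user and $r_k=r$ for an IP user. By $r\le g(s)$ and Lemma~\ref{lem:g}(b),
we have $r_kg(p_i)\le g(U_k)$. So \eqref{eq:link} and Lemma~\ref{lem:ne}(i)
give
\[
F(T_i)-h_i(y)\ge\sum_{k\in N\setminus S}g(U_k)\ge\lambda_0(y_i-y).
\]

\textbf{Case 2.} Source $i$ is a transit source. By Lemma~\ref{lem:ne}(iii),
$\eta_i\le K\delta$. Together with $T_i\ge sy_i$, this gives
\begin{equation}\label{eq:transit}
h_i(y)\le f(y)\le\frac{y}{1+\eta_iy},\qquad
F(T_i)\ge\frac{y_i}{1+\eta_iy_i}.
\end{equation}
Since $1+\eta_iy_i=A_i/s\le B$, subtraction yields
\[
F(T_i)-h_i(y)\ge\frac{y_i-y}{B(1+\eta_iy)} .
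\]
This settles $y=y_i$. It also settles $y=0$, because $1/B\ge\lambda_0$. If
$0<y<y_i$, then $i$ is crowded and $1+\eta_iy\le B-\eta_i\le B-\delta$. So the
right side is at least $\lambda_1(y_i-y)\ge\lambda(y_i-y)$.
\end{proof}

\begin{lemma}\label{lem:up}
Inequality \eqref{eq:cert} holds for all integers $y>y_i$.
\end{lemma}
\begin{proof}
Put $t=y-y_i\ge1$. We use the identity
\begin{equation}\label{eq:diff}
f(Y')-f(Y)=\frac{Y'-Y}{(1+K\delta Y)(1+K\delta Y')}.
\end{equation}

\textbf{Case 1.} Source $i$ is an exporter. Then $f(y_i)\le F(T_i)$, because
$T_i=y_i$ if $v_i=0$, and by \eqref{eq:transit} otherwise. By \eqref{eq:diff},
we have $h_i(y)\le f(y)\le F(T_i)+t/P$, where
\[
P=(1+2\delta y_i)\bigl(1+2\delta(y_i+1)\bigr).
\]
By Lemma~\ref{lem:ne}(ii), the two factors of $P$ are at least $B-\delta$ and
$B$, respectively. So $1/P\le\lambda_1$. By the same lemma,
Lemma~\ref{lem:g}(c) and $G(1)=1$,
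\begin{align*}
P&\ge1+\delta(4y_i+2)\ge1+2\delta(y_i+2)\\
&\ge2B-1\ge G(B).
\end{align*}
So $1/P\le\lambda_0$ as well.

\textbf{Case 2.} Source $i$ is not an exporter. Then $u_i=n_i$, and
\[
h_i(y)=f(u_i+rv_i+rt)\le f(T_i+rt).
\]
As $1+K\delta T_i\ge A\ge1$ and $Kt\ge2$, identity \eqref{eq:diff} gives
\[
f(T_i+rt)\le F(T_i)+\frac{t}{A^2/r+2\delta}.
\]
Parts (c), (b) and (a) of Lemma~\ref{lem:g}, in this order, show that
\begin{align*}
G(B)&\le G(A/s)+2\delta\le G(A)G(1/s)+2\delta\\
&\le A^2/r+2\delta .
\end{align*}
This proves \eqref{eq:cert} with $\lambda_0$ in place of $\lambda$.

Finally, suppose that there is a crowded transit source. By
Lemma~\ref{lem:ne}(iv), $\lambda_1=s/(AB)\ge s/A^5\ge rp_i^5$. By
\eqref{eq:five},
\[
f(T_i+rt)\le F(T_i)+p_i^5\,rt\le F(T_i)+\lambda_1t .
\]
So \eqref{eq:cert} also holds with $\lambda_1$ in this situation.
\end{proof}

\subsection{Characterization of Upgrades}
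Two families of instances limit what an upgrade can do. In the first, users
exchange their links for no benefit. Equilibria in which everybody relays
already appear in \cite{lwz}.

\begin{lemma}\label{lem:swap}
Let $0<r\le s<1$, where $s=\rho(r)$. If $K<1+s$, then there is a basic
instance $\Gamma$ with $q=1-r$ such that some NE of $\Gamma^+$ delivers less
than $\OPT(\Gamma)$.
\end{lemma}
\begin{proof}
Take two sources with one user each and $\phi=1$. Choose $\mu$ so that
$\delta=(1-s)/s^2$. If both users take their IP in $\Gamma^+$, each succeeds
with probability $s/(1+\delta s)=s^2$. A user that returns to its DP obtains
$1/(1+(1+s)\delta)=s^2$, so this profile is a NE. In $\Gamma$, the two DPs
give each user $1/(1+K\delta)>s^2$.
\end{proof}

In the second family, the users of one overloaded source all decline to relay,
as in Pigou's example \cite{rt}.

\begin{lemma}\label{lem:hot}
Let $0<r\le s<1$, where $s=\rho(r)$. If $r>g_K(s)$, then there is a basic
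instance $\Gamma$ with $q=1-r$ such that some NE of $\Gamma^+$ delivers less
than $\OPT(\Gamma)$.
\end{lemma}
\begin{proof}
Let $\mu=1$ and $a=K(1/s-1)$. Give source 1 a total of $n_1$ users, give every
other source one user, and let $\phi=a/n_1$. If all users take their DP in
$\Gamma^+$, each succeeds with probability at least $K/(K+a)=s$. No IP offers
more, so this profile is a NE. For fixed $m$, its total traffic tends to $as$
as $n_1\to\infty$.

Put $Y=1/\sqrt r-1$. Since $r>g(s)\ge s^2$, we have $0<Y<a$. In $\Gamma$, keep
$\lfloor n_1Y/a\rfloor$ users of source 1 on their DP, and spread its other
users as evenly as possible over the remaining links. As $n_1\to\infty$, the
total traffic tends to
\[
f_1(Y)+(m-1)f_1\!\left(\frac{r(a-Y)}{m-1}\right).
\]
As $m\to\infty$, this tends to $H(r)$, where $H(x)=(1-\sqrt x)^2+ax$.
Identity \eqref{eq:id} with $T=a$ and $p=s$ says that $H(g(s))=as$. Also,
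$H'(x)=a+1-1/\sqrt x>0$ for $x>s^2$. Hence $H(r)>as$, and it suffices to take
first $m$ and then $n_1$ large.
\end{proof}

These two families are the only obstructions.

\begin{theorem}\label{thm:main}
An upgrade $(K,\rho)$ replaces the planner on the class of all basic instances
if and only if $K\ge2$ and $g_K(\rho(r))\ge r$ for every $r\in(0,1)$.
\end{theorem}
\begin{proof}
Sufficiency follows from Lemmas~\ref{lem:cert}, \ref{lem:down} and
\ref{lem:up}. Conversely, Lemma~\ref{lem:swap} forces
$K\ge1+\rho(r)\ge1+r$ for every $r\in(0,1)$, and hence $K\ge2$.
Lemma~\ref{lem:hot} forces the other condition.
\end{proof}

The criterion is simplest when a fixed fraction of the sidelink losses is
removed.

\begin{corollary}\label{cor:theta}
Let $K\ge1$ and $0<\theta\le1$. Replacing $(\mu,q)$ by $(K\mu,\theta q)$
replaces the planner on all basic instances if and only if
\[
K\ge2\quad\text{and}\quad\theta\le\frac{1+\sqrt{1-1/K}}2 .
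\]
In particular, no $K$ suffices if the sidelinks are unchanged.
\end{corollary}
\begin{proof}
Let $t=2/(1+\kappa)>1$. By \eqref{eq:omega}, $\omega'(0)=1-t$, so $g'(1)=t$.
Convexity of $\omega$ gives $g(x)\ge x^t\ge1-t(1-x)$. Hence
$g(1-\theta q)\ge1-q$ holds for all $q$ if $t\theta\le1$, and it fails for
small $q$ if $t\theta>1$.
\end{proof}

\section{A More General Case: Heterogeneous Networks}\label{sec:general}
In a \emph{general instance}, link $j$ has its own service rate $\mu_j$, and a
packet from source $i$ reaches it with probability $r_{ij}\in[0,1]$. Here
$r_{ii}=1$, and $r_{ij}=0$ represents a missing sidelink. The upgraded
instance has service rates $K\mu_j$ and success probabilities
$s_{ij}=\rho(r_{ij})$.

\subsection{Infinitesimal Users}
Suppose that source $i$ has a demand $d_i$ made up of infinitesimal users. A
profile is a matrix $x\ge0$ with $\sum_jx_{ij}=d_i$. In $\Gamma^+$, it
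produces the loads $T_j=\sum_is_{ij}x_{ij}$. It is a NE, in the sense of
Wardrop, if $x_{ij}>0$ implies
\[
s_{ij}p_j=U_i:=\max_ls_{il}p_l .
\]
As usual, any maximizer of $\sum_j\int_0^{T_j}p_j(T)\,dT$ is a NE, where
$p_j(T)$ is the delivery probability at load $T$.

\begin{theorem}\label{thm:small}
For every $K\ge1$, an upgrade $(K,\rho)$ replaces the planner on all general
instances with infinitesimal users if and only if $g_K(\rho(r))\ge r$ for
every $r\in(0,1)$.
\end{theorem}
\begin{proof}
Assume the condition, which also holds at $r=0$ and $r=1$. Let $x$ be a NE of
$\Gamma^+$, and let $x^*$ be optimal in $\Gamma$. Sum \eqref{eq:link} over the
links, with $Y=\sum_ir_{ij}x^*_{ij}$ on link $j$. This gives
\[
\OPT(\Gamma)\le TR(x)+\sum_{i,j}x^*_{ij}r_{ij}g(p_j)-\sum_id_ig(U_i).
\]
By Lemma~\ref{lem:g}, $r_{ij}g(p_j)\le g(s_{ij}p_j)\le g(U_i)$. So the first
sum is at most the second. Necessity follows from the proof of
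Lemma~\ref{lem:hot}, with demand $a$ at source 1 and none elsewhere.
\end{proof}

Since $g_1(x)=x^2$, infinitesimal users need no faster servers at all once
each $r_{ij}$ is raised to $\sqrt{r_{ij}}$. The theorem also covers IPs with
several sidelinks. Its proof uses only $r_{ij}\le g(s_{ij})$, and by
Lemma~\ref{lem:g}(b) this inequality passes from single sidelinks to most
reliable paths.

\subsection{Unsplittable Users of Arbitrary Rates}
Now let there be finitely many users, where user $k$ has rate $\phi_k>0$ and
selects one link. The next theorem concerns every pure NE that exists. We do
not claim existence in this class; see \cite{ssz} for a closely related game
without a pure NE. Let $\beta=(1+\sqrt5)/2$.

\begin{theorem}\label{thm:large}
Consider general instances with unsplittable users of arbitrary rates. If
$K\ge\beta^2=(3+\sqrt5)/2$ and $\rho(r)=\sqrt r$, then $(K,\rho)$ replaces the
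planner. If $K<\beta^2$, then no upgrade $(K,\rho)$ does.
\end{theorem}
\begin{proof}
\textbf{Sufficiency.} Let $\tau=1/\sqrt5$ and $\chi(U)=(1-\tau)U+\tau U^2$.
Fix a NE of $\Gamma^+$ and an optimal profile of $\Gamma$. Let $N$ and $N^*$
be their sets of users on link $j$, and let $T$ and $Y$ be the corresponding
loads. We claim that
\begin{equation}\label{eq:claim}
f_{\mu_j}(Y)\le\sum_{k\in N^*}\phi_k\chi(U_k)
+\sum_{k\in N}\phi_k\bigl(U_k-\chi(U_k)\bigr),
\end{equation}
where the $U_k$ refer to the NE. Summing over $j$ then gives
$\OPT(\Gamma)\le\sum_k\phi_kU_k$, as required.

To prove \eqref{eq:claim}, measure rates in units of $K\mu_j$, and put
$A=1+T$. The left side is at most
\[
R:=\frac{Y}{1+\beta^2Y}<\beta^{-2}<\tau .
\]
For $k\in N$ we have $U_k\le1/A$, so the second sum satisfies
\[
\tau\sum_{k\in N}\phi_kU_k(1-U_k)\ge\frac{\tau T^2}{A^2}.
\]
For a user $k\in N^*$ of source $i$, put $a_k=\phi_ks_{ij}$ and
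$w_k=\phi_ks_{ij}^2\le a_k$. Then $\sum_{k\in N^*}w_k=Y$. The user can select
link $j$, so $U_k\ge s_{ij}/(A+a_k)$. Hence $\phi_k\chi(U_k)\ge Q(a_k,w_k)$,
where
\[
Q(a,w)=\frac{(1-\tau)a}{A+a}+\frac{\tau w}{(A+a)^2}.
\]

\textbf{Case 1.} Some $w_k\ge A^2$. With $z=A/(A+a_k)$,
\begin{align*}
Q(a_k,w_k)&\ge(1-\tau)(1-z)+\tau z^2\\
&\ge1-\tau-\frac{(1-\tau)^2}{4\tau}=\beta^{-2}>R .
\end{align*}
All other terms on the right of \eqref{eq:claim} are nonnegative, so the claim
holds.

\textbf{Case 2.} Every $w_k<A^2$. The derivative $\partial Q/\partial a$ has
the sign of $(1-\tau)A(A+a)-2\tau w$. This is nonnegative when
$w\le\min\{a,A^2\}$, because $\tau<1/2$. So $Q(a_k,w_k)\ge Q(w_k,w_k)$. Since
$Q(w,w)/w$ decreases in $w$, the first sum in \eqref{eq:claim} is at least
$Q(Y,Y)$.

Let $Z=A+Y$ and $\Delta=T-\beta Y$. As $\beta^2=\beta+1$, we have
$Z=1+\beta^2Y+\Delta$, and so
\begin{align*}
Z^2R&=Y(1+\beta^2Y)+2Y\Delta+R\Delta^2,\\
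Z^2Q(Y,Y)&=Y+(1-\tau)Y(T+Y).
\end{align*}
Using $1+\tau=2\tau\beta$ and $\beta-\tau=\tau\beta^2$, we obtain
\begin{align*}
&Z^2\bigl(Q(Y,Y)-R\bigr)+\tau T^2\\
&\quad=\tau T^2-(1+\tau)TY+(\beta-\tau)Y^2-R\Delta^2\\
&\quad=(\tau-R)\Delta^2\ge0 .
\end{align*}
Since $Z\ge A$, it follows that $R\le Q(Y,Y)+\tau T^2/A^2$. This proves
\eqref{eq:claim}.

\smallskip\textbf{Necessity.} We use a geometric chain, in the spirit of the
lower bounds for linear delays \cite{aae,cfkkm}. For $1\le k<m$, let
$\mu_k=\beta^{2k}$. Let user $k$ belong to source $k+1$ and have rate
$\varepsilon\beta^k$, and let $r_{k+1,k}=1$. Set $\mu_m=\mu_{m-1}$, and omit
all other sidelinks. The map $\rho$ does not change this instance.

Put each user $k$ on link $k$, where $T_k/\mu_k=\varepsilon\beta^{-k}$. If it
moved to link $k+1$, this ratio would again be $\varepsilon\beta^{-k}$. For
$k<m-1$ the reason is $\beta^k+\beta^{k+1}=\beta^{k+2}$, and for $k=m-1$ it is
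the choice of $\mu_m$. So the profile is a NE of $\Gamma^+$. It loses traffic
at rate $\varepsilon^2(m-1)/K+O(\varepsilon^3)$. In $\Gamma$, the DPs lose
traffic at rate $\varepsilon^2(1+(m-2)/\beta^2)+O(\varepsilon^3)$. If
$K<\beta^2$, the NE loses more when we take first $m$ large and then
$\varepsilon$ small.
\end{proof}

\subsection{Links with Several Channels}
We return to infinitesimal users, and let each direct link $j$ be an Erlang
loss system with $C$ channels of rate $\mu_j$. At offered load $a$, the mean
number of busy channels in a system with $c$ channels is
\[
E_c(a)=\frac{aZ_{c-1}(a)}{Z_c(a)},\qquad Z_c(a)=\sum_{l=0}^c\frac{a^l}{l!},
\]
with $E_0=0$ \cite{kelly}. Write $E=E_C$ and $p(a)=Z_{C-1}(a)/Z_C(a)$. Link $j$
delivers traffic $\mu_jE(T_j/\mu_j)$, and $p_j=p(T_j/\mu_j)$. The function $p$
decreases strictly from $1$ to $0$. We can therefore define $\psi$ on $[0,1]$
by $\psi(p(a))=E'(a)$ and $\psi(0)=0$. It converts the success probability
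seen by a user into the marginal gain seen by the planner.

\begin{lemma}\label{lem:erlang}
The function $E$ is concave, and for all $s,x\in[0,1]$,
\[
s^{C+1}\psi(x)\le\psi(sx)\le s\,\psi(x).
\]
\end{lemma}
\begin{proof}
Let $a>0$ and $e_c=E_c-E_{c-1}$. We recall the classical meaning of $e_c$. If
every arrival takes the idle channel of lowest index, the first $c$ channels
form an Erlang system. So $e_c\in(0,1)$ is the probability that channel $c$ is
busy. It is nondecreasing in $a$. To see this, couple two systems through
common service clocks, and give the second all arrivals of the first together
with additional ones. Every transition preserves the inclusion between their
sets of busy channels.

Write $e=e_C$ and $D=a\frac{d}{da}$. Since $D\ln Z_c=E_c$,
\begin{equation}\label{eq:Dp}
D\ln p=-e,\qquad E'=p(1-e).
\end{equation}
Hence $E'$ and $E'/p$ are nonincreasing in $a$. This gives the concavity and
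the upper bound.

For the lower bound, we must show that $E'/p^{C+1}=(1-e)/p^C$ is nondecreasing
in $a$. By \eqref{eq:Dp}, this is equivalent to
\begin{equation}\label{eq:goal}
D\ln e\le C(1-e).
\end{equation}
Erlang's recursion can be written as
\begin{equation}\label{eq:rec}
\frac{E_c}{c}=\frac{a}{c+a-E_{c-1}} .
\end{equation}
Since $e_c<1$, the denominator increases with $c$. So $E_c/c$ decreases, which
gives $(C-1)E\le CE_{C-1}$. In terms of $I=C-E>0$, this says that
$I\le C(1-e)$.

For $c=C$, equation \eqref{eq:rec} reads $Ee=(a-E)I$. We also have
$DE=E(1-e)$, and hence $D(a-E)=(a-E)(1+I)$. Logarithmic differentiation of
$e=(a-E)I/E$ now gives
\[
D\ln e=1+I-\frac{C(1-e)}{I}\le I\le C(1-e).
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{thm:erlang}
Let $C\ge1$ and $0<\alpha\le1$. The upgrade with $K=1$ and $\rho(r)=r^\alpha$
replaces the planner on all general instances with infinitesimal users and
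$C$ channels per direct link if and only if $\alpha\le1/(C+1)$.
\end{theorem}
\begin{proof}
Let $\alpha\le1/(C+1)$, so that $r_{ij}\le s_{ij}^{C+1}$. Let $x$ be a NE of
$\Gamma^+$, and let $x^*$ be optimal in $\Gamma$. By the concavity of $E$,
\[
\OPT(\Gamma)-TR(x)\le\sum_{i,j}\psi(p_j)
\bigl(r_{ij}x^*_{ij}-s_{ij}x_{ij}\bigr).
\]
By Lemma~\ref{lem:erlang}, $r_{ij}\psi(p_j)\le\psi(s_{ij}p_j)\le\psi(U_i)$ for
all $i,j$, and $s_{ij}\psi(p_j)\ge\psi(U_i)$ whenever $x_{ij}>0$. Both
profiles route the same demands, so the sum is at most zero.

Conversely, take two sources with unit service rates and demands $a>0$ and
$0$. Choose $r$ with $r^\alpha=p(a)$. Sending all traffic on the DP is a NE of
$\Gamma^+$ and delivers $E(a)$. In $\Gamma$, diverting traffic to the IP
changes the total at the initial rate $r-E'(a)$. So we must have
$p(a)^{1/\alpha}\le E'(a)$. As $a\to0$, we have $1-p(a)\sim a^C/C!$ and
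$1-E'(a)\sim(C+1)a^C/C!$. Hence $1/\alpha\ge C+1$.
\end{proof}

\section{Numerical Illustration}\label{sec:num}
The equation $g_K(s)=r$ is quadratic in $\sqrt s$ after taking square roots.
The least admissible success probability is therefore
\[
s=\frac14\left(\sqrt{\kappa^2(1-\sqrt r)^2+4\sqrt r}
-\kappa(1-\sqrt r)\right)^2 .
\]
Table~\ref{tab} evaluates this formula. The rows with $K\ge2$ are exact
thresholds for both Theorem~\ref{thm:main} and Theorem~\ref{thm:small}, up to
rounding. The row $K=1$ applies only to infinitesimal users.

\begin{table}[htb]
\centering
\caption{Largest admissible sidelink loss $1-s$ after the upgrade}
\label{tab}
\begin{tabular}{lccccc}
\toprule
Original loss $q$ & 0.1 & 0.3 & 0.5 & 0.7 & 0.9\\
\midrule
$K=1$ & 0.051 & 0.163 & 0.293 & 0.452 & 0.684\\
$K=2$ & 0.086 & 0.263 & 0.447 & 0.643 & 0.863\\
$K=4$ & 0.094 & 0.283 & 0.476 & 0.675 & 0.885\\
\bottomrule
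\end{tabular}
\end{table}

The required improvement shrinks as $K$ grows, but it never vanishes.
Lemma~\ref{lem:hot} explains why. With unchanged sidelinks, there is a demand
at which users congest even a very fast server until it is no better than a
sidelink. Given enough lightly loaded sources, the planner on the old hardware
then leads by almost $\mu(1-\sqrt r)^2$. This amount does not depend on $K$,
although it is a decreasing fraction of the total traffic.

\section{Conclusion}\label{sec:con}
We have determined which upgrades let selfish users match the planner in all
instances of the load balancing game of \cite{lwz}. The servers must become at
least twice as fast, and the sidelinks must reach the threshold given by
$g_K$. We have also found sharp requirements for heterogeneous networks with
infinitesimal users, with unsplittable users of arbitrary rates, and with
infinitesimal users on multi-channel links.

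Several questions remain. For a single fixed value of $q$, our proofs give the
exact criterion when $K\ge2$ and exclude $K<1+s$, but they do not settle the
range in between. In Theorem~\ref{thm:large} the speed-up is optimal, whereas
we have not determined the weakest sidelink improvement that goes with it.
Finally, we have not considered mixed equilibria, which may require a larger
upgrade.

\begin{thebibliography}{14}
\bibitem{erlang} A. K. Erlang, ``Solution of some problems in the theory of
probabilities of significance in automatic telephone exchanges,''
\emph{Elektroteknikeren}, vol.~13, 1917.

\bibitem{kelly} F. P. Kelly, ``Loss networks,'' \emph{Annals of Applied
Probability}, vol.~1, no.~3, 1991.

\bibitem{lwz} Q. Liu, C. Wang, and C. Zheng, ``Distributed decisions on
optimal load balancing in loss networks,'' arXiv:2307.04506, 2023.

\bibitem{rt} T. Roughgarden and \'E. Tardos, ``How bad is selfish routing?''
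\emph{Journal of the ACM}, vol.~49, no.~2, 2002.

\bibitem{ake} E. Altman, J. Kuri, and R. El-Azouzi, ``A routing game in
networks with lossy links,'' HAL hal-01066453, 2014.

\bibitem{tpa} B. Toure, S. Paturel, and E. Altman, ``Congestion load balancing
game with losses,'' HAL hal-02931311, 2020.

\bibitem{ah} S. Anily and M. Haviv, ``The price of anarchy in loss systems,''
\emph{Naval Research Logistics}, 2022.

\bibitem{bgm} V. Bil\`o, L. Gourv\`es, and J. Monnot, ``Project games,''
\emph{Theoretical Computer Science}, 2023.

\bibitem{ssz} G. Siialov, A. Suzdaltsev, and I. Zhukov, ``Congestion games
with resource-dependent weights and weight-scaled payoff functions,''
arXiv:2612.37137, 2026.

\bibitem{css} J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, ``A geometric
approach to the price of anarchy in nonatomic congestion games,'' \emph{Games
and Economic Behavior}, vol.~64, no.~2, 2008.

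\bibitem{rough} T. Roughgarden, ``Resource augmentation,'' arXiv:2007.13234,
2020.

\bibitem{bilo} V. Bil\`o, ``A unifying tool for bounding the quality of
non-cooperative solutions in weighted congestion games,'' arXiv:1110.5439,
2011.

\bibitem{aae} B. Awerbuch, Y. Azar, and A. Epstein, ``The price of routing
unsplittable flow,'' in \emph{Proc. STOC}, 2005.

\bibitem{cfkkm} I. Caragiannis, M. Flammini, C. Kaklamanis, P. Kanellopoulos,
and L. Moscardelli, ``Tight bounds for selfish and greedy load balancing,''
\emph{Algorithmica}, vol.~61, no.~3, 2011.
\end{thebibliography}

\end{document}
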